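# A short proof, with the sharp range, of the Shi–Lukas stability bound for constrained $L_1$ regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Lukas (2005) bound the change in a nondegenerate constrained $L_1$ regression estimate when every response is perturbed by at most $\eta\epsilon$, where $\eta$ is an explicit radius and $0<\epsilon\le1$. We show that the bound can fail on this range. It holds for $\epsilon\le K/(K+1)$, where $K\ge1$ is the constant in their theorem, and for every $K$ this threshold is best possible. The proof pairs the perturbation with its negative and applies the triangle inequality at a midpoint. It uses no induction, multipliers, optimality conditions or linear programming. For a unique nondegenerate estimate, we also give a short derivation of their results on perturbing one row of predictor values, and correct one uniqueness assertion.

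**Key words:** $L_1$ regression, least absolute deviations, linear constraints, sensitivity analysis, stability.

**AMS subject classifications:** 62J05, 90C31

## 1. Introduction

Suppose that responses $y_1,\dots,y_n$ are to be fitted by $x_j^T\beta$, where $\beta\in\mathbb R^p$ is subject to linear restrictions. Writing $r_j(\beta)=x_j^T\beta-y_j$, an $L_1$ regression estimate is a solution of

$$
\text{minimize } S(\beta)=\sum_{j=1}^n|r_j(\beta)|\quad\text{subject to}\quad r_j(\beta)=0,\ j\in\mathcal E,\qquad r_j(\beta)\le0,\ j\in\mathcal I. \tag{1.1}
$$

Here $\mathcal E$ and $\mathcal I$ are disjoint finite sets of indices greater than $n$.

Without constraints, it is classical that an estimate remains optimal when the responses move without changing the signs of the residuals (see Koenker and Bassett (1978) and Bloomfield and Steiger (1983)). Narula and Wellington (1985) and Dupačová (1992) obtained sensitivity results from the linear programming (LP) form of the unconstrained problem. Shi and Lukas (2005), referred to below as SL, treated (1.1) using the reduced gradient algorithm, and continued that analysis in Lukas and Shi (2006).

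Our subject is the stability theorem of SL, their Theorem 3.1, in which all the responses move at once. Their argument rests on a multiplier characterization of optimality, three lemmas on moving a single response, and an induction that tracks the distances to the inactive hyperplanes.

The shortest alternative we know is the textbook argument for preserving an optimal LP basis (see Bertsimas and Tsitsiklis (1997, Ch. 5)). This also underlies the tolerance approach of Wendell (1985) and the 100% rule (see Fampa and Lee (2026)). One obtains a dual solution from optimality, notes that it stays dual feasible, checks that the residuals keep their signs, and concludes by complementary slackness. Uniqueness needs a further argument.

The proof here keeps only the sign check. The other steps are replaced by one line, (3.6) below, which also gives uniqueness. The underlying device, of splitting a vector into two parts whose $L_1$ norms add and then using the triangle inequality, is known. The closest use we know of is the elimination theorem of Candès et al. (2011, Theorem 2.2). We obtain the two parts from opposite perturbations, which takes care of the constraints as well.

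Theorem 3.1 of SL cannot be proved exactly as stated, because its bound on the estimate is false for part of the stated range $0<\epsilon\le1$. We prove its bound on the optimal value for every $\epsilon$, and its bound on the estimate for $\epsilon\le K/(K+1)$. For every $K\ge 1$ and every remaining $\epsilon$ we give a counterexample. As in SL, the estimate is assumed nondegenerate, but it need not be unique and the design need not have full rank.

Section 2 sets out the notation and the assertion of SL, and Section 3 contains the proof. Section 4, which is independent of Section 3, deals with the predictor variables. The counterexamples are in Section 5.

## 2. Active set notation

Let $\bar\beta$ be a solution of (1.1) and put $\bar r_j=r_j(\bar\beta)$. An equation or constraint $j$ is *active* if $\bar r_j=0$ and *inactive* otherwise. Let $\mathcal A_S$ and $\mathcal A_S^c$ be the sets of active and inactive indices in $\{1,\dots,n\}$.

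We assume throughout that $\bar\beta$ is *nondegenerate*, meaning that the active vectors $x_j$ are linearly independent. Complete them to a basis $x_{j_1},\dots,x_{j_p}$ of $\mathbb R^p$, using artificial vectors if necessary. The artificial vectors impose no constraints. Let $D=[x_{j_1},\dots,x_{j_p}]^{-1}$ have rows $d_i^T$, so that

$$
x_{j_k}^Td_i=\delta_{ki},\qquad \|D\|_\infty=\max_i\|d_i\|_1. \tag{2.1}
$$

The constants of SL are

$$
\delta^*=\min_{(j,k)}\frac{|\bar r_j|}{|x_j^Td_k|},\qquad
K=\max_{(j,k)}\ \max_{i}\frac{|x_j^Td_i|}{|x_j^Td_k|},\qquad
\eta=\min\Big\{\frac{\delta^*}{pK},\ \min_{j\in\mathcal A_S^c}|\bar r_j|\Big\}, \tag{2.2}
$$

where $(j,k)$ runs over the pairs with $j$ inactive and $x_j^Td_k\neq0$. These definitions presuppose that there is such a pair, and then $K\ge1$. Remark 3.1(1) gives a formulation that does not need one.

Let $S_+$ be the objective with responses $y+\Delta y$, the constraints being unchanged. Theorem 3.1 of SL asserts that if $\|\Delta y\|_\infty\le\eta\epsilon$ and $0<\epsilon\le1$, then the perturbed problem has a solution $\tilde\beta$ with

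$$
\|\tilde\beta-\bar\beta\|_1\le\eta\epsilon p\|D\|_\infty, \tag{2.3A}
$$

$$
|S_+(\tilde\beta)-S(\bar\beta)|\le\eta\epsilon n. \tag{2.3B}
$$

**Remark 2.1** In our copy of SL, the second entry of the minimum defining $\eta$ and the factor $p$ in (2.3A) are missing from the displays. Their proof uses the former, and its final summation produces the latter, so we have restored both. Neither restoration strengthens the assertion, so Example 5.1 refutes it on either reading. That example also shows that the factor $p$ is necessary.

## 3. Perturbations to the responses

**Theorem 3.1** *Let $\bar\beta$ be a nondegenerate solution of (1.1), and let $\|\Delta y\|_\infty\le\eta\epsilon$, where $\epsilon>0$. Then every solution of the perturbed problem satisfies (2.3B). If $\epsilon\le K/(K+1)$, then*

$$
\tilde\beta=\bar\beta+h,\qquad h=\sum_{j_i\in\mathcal A_S}\Delta y_{j_i}\,d_i, \tag{3.1}
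$$

*is a solution and satisfies (2.3A). In that case it is the only solution if $\bar\beta$ is the only solution of (1.1).*

**Proof** The two problems have the same feasible set and $|S_+-S|\le\eta\epsilon n$ everywhere, which gives (2.3B). Also $\|h\|_1\le\eta\epsilon p\|D\|_\infty$ by (2.1). It remains to prove optimality and uniqueness when $\epsilon\le K/(K+1)$.

Put $\Delta y_j=0$ for the constraints, and for each equation or constraint define

$$
e_j=x_j^Th-\Delta y_j. \tag{3.2}
$$

If $j$ is active, then $e_j=0$ by (2.1). If $j$ is inactive, then (2.2) gives $|x_j^Td_i|\le|\bar r_j|/\delta^*$ for all $i$, and

$$
|x_j^Th|\le p\eta\epsilon\,\frac{|\bar r_j|}{\delta^*}\le\frac{\epsilon}{K}|\bar r_j|,\qquad |\Delta y_j|\le\epsilon|\bar r_j|. \tag{3.3}
$$

Since $\epsilon/K+\epsilon\le1$, we have

$$
|e_j|\le|\bar r_j|\quad\text{for all } j. \tag{3.4}
$$

Let $S_-$ be the objective with responses $y-\Delta y$. For the responses $y\pm\Delta y$, the residuals at $\bar\beta\pm h$ are $\bar r_j\pm e_j$. By (3.4), each of these is zero or has the sign of $\bar r_j$. Hence both points $\bar\beta\pm h$ are feasible, and

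$$
S_+(\bar\beta+h)+S_-(\bar\beta-h)=2S(\bar\beta). \tag{3.5}
$$

Now let $\beta$ be any feasible point. The midpoint $m$ of $\beta$ and $\bar\beta-h$ is feasible, so the optimality of $\bar\beta$ and the triangle inequality give

$$
2S(\bar\beta)\le2S(m)\le S_+(\beta)+S_-(\bar\beta-h). \tag{3.6}
$$

Comparison with (3.5) yields $S_+(\bar\beta+h)\le S_+(\beta)$. If equality holds, then $m$ solves (1.1). When $\bar\beta$ is unique this forces $m=\bar\beta$, that is, $\beta=\bar\beta+h$. ∎

**Remark 3.1** (1) Optimality and uniqueness were deduced from (3.4) alone. By (3.1) and (3.2), this inequality holds whenever

$$
\|\Delta y\|_\infty\le\rho=\min_{j\text{ inactive}}\ \frac{|\bar r_j|}{\chi_j+\sum_{j_i\in\mathcal A_S}|x_j^Td_i|}.
$$

Here $\chi_j$ is $1$ for an equation and $0$ for a constraint, and a zero denominator or an empty minimum gives $+\infty$. Thus (3.1) is a solution for all such $\Delta y$, and (2.3A) and (2.3B) hold with $\|\Delta y\|_\infty$ in place of $\eta\epsilon$. The radius $\rho$ is a tolerance of the kind considered by Wendell (1985), and (2.2) gives $\rho\ge\eta K/(K+1)\ge\eta/2$.

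(2) If only active responses move, or only inactive ones, then one of the two quantities estimated in (3.3) is zero. The theorem then holds for all $0<\epsilon\le1$.

(3) The gap in the argument of SL arises when both kinds move. They perturb the inactive responses first, which can shrink the inactive residuals. Their induction over the active responses then starts from the value of $\delta^*$ for the original residuals.

## 4. Perturbations to the predictors

In this section the nondegenerate solution $\bar\beta$ is assumed unique, as in Section 4 of SL. There are then no artificial vectors, since $S$ would be affine on a short feasible segment through $\bar\beta$ in the corresponding direction $d_i$.

Put $\sigma_j=\operatorname{sign}(\bar r_j)$, $\lambda_i=\sum_{j\in\mathcal A_S^c}\sigma_jx_j^Td_i$ and $J=\{i:j_i\notin\mathcal E\}$. For $i\in J$ define

$$
m_i=1-|\lambda_i|\quad\text{if } j_i\in\mathcal A_S,\qquad m_i=-\lambda_i\quad\text{if } j_i\in\mathcal I.
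$$

Each $m_i$ is the slope of $S$ along a feasible direction $d_i$ or $-d_i$ at $\bar\beta$, so $m_i>0$ by uniqueness.

Write a feasible point as $\beta=\bar\beta+\sum_iu_id_i$. Then $u_i=r_{j_i}(\beta)$, so $u_i=0$ for $j_i\in\mathcal E$ and $u_i\le0$ for $j_i\in\mathcal I$. Since $|r_j|\ge\sigma_jr_j$,

$$
\sum_{j\in\mathcal A_S^c}|r_j(\beta)|\ge S(\bar\beta)+\sum_i\lambda_iu_i, \tag{4.1}
$$

with equality if no inactive residual has reversed its sign.

Replace one row $x_k$, $k\le n$, by $x_k+z$, and call the new objective $\tilde S$. Put $b=z^T\bar\beta$ and $\gamma_i=z^Td_i$.

**Theorem 4.1** *Let $\bar\beta$ be unique and nondegenerate, and let $k=j_q\in\mathcal A_S$. Suppose that $\mu$ satisfies*

$$
(1+\gamma_q)\mu=\lambda_q,\qquad |\mu\gamma_i|<m_i\quad\text{for } i\in J\setminus\{q\}.
$$

*(1) If $b\ne0$ and $\mu=-\operatorname{sign}(b)$, then $\bar\beta$ solves the perturbed problem, with value $S(\bar\beta)+|b|$, but it is not the only solution.*

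*(2) Suppose that $|\mu|<1$ and $1+\gamma_q\neq0$, and that no inactive residual has opposite signs at $\bar\beta$ and at*

$$
\tilde\beta=\bar\beta-\frac{b}{1+\gamma_q}\,d_q.
$$

*Then $\tilde\beta$ is the unique solution of the perturbed problem, with value $S(\bar\beta)-b\lambda_q/(1+\gamma_q)$.*

**Proof** The new $k$th residual is $w=b+(1+\gamma_q)u_q+\sum_{i\ne q}\gamma_iu_i$, so

$$
\lambda_qu_q=\mu w-\mu b-\sum_{i\ne q}\mu\gamma_iu_i.
$$

Substitute this in (4.1) and add the remaining terms of $\tilde S$, namely $|w|$ and the $|u_i|$ with $j_i\in\mathcal A_S\setminus\{k\}$. For every feasible $\beta$ we obtain

$$
\tilde S(\beta)\ge S(\bar\beta)-\mu b+(|w|+\mu w)+\sum_{i\in J\setminus\{q\}}(m_i-|\mu\gamma_i|)\,|u_i|. \tag{4.2}
$$

In both cases the right side is at least $S(\bar\beta)-\mu b$. Moreover, a point $\bar\beta+td_q$ at which no inactive residual has reversed its sign is feasible and gives equality in (4.2).

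In case (1), $w$ has the sign of $b$ at $\bar\beta+td_q$ for all small $|t|$, so all these points attain the value $S(\bar\beta)-\mu b$. In case (2), attaining this value requires $w=0$ and $u_i=0$ for $i\ne q$. These equations define $\tilde\beta$, which does attain it. ∎

**Remark 4.1** (1) Theorems 4.2 and 4.3 of SL use bounds on the Euclidean norm $\|z\|$. Some of their displays are corrupted in our copy, so we quote the bounds in the form used in their proofs. For their Theorem 4.2(2) these are

$$
\|z\|\|d_q\|<1-|\lambda_q|,\qquad
\frac{|\lambda_q|\|z\|\|d_i\|}{1-\|z\|\|d_q\|}<m_i\ \ (i\in J\setminus\{q\}),\qquad
\frac{\|z\|\|\bar\beta\|}{1-\|z\|\|d_q\|}<s,
$$

where $s$ is the shortest step from $\bar\beta$ along $-\operatorname{sign}(b)d_q$ to an inactive hyperplane. By the Cauchy–Schwarz inequality, the first gives $1+\gamma_q>0$ and $|\mu|<1$, the second gives $|\mu\gamma_i|<m_i$, and the third gives the sign condition. So case (2) applies. Their Theorem 4.3 is the case $b=0$, which needs only the first two bounds.

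(2) Their Theorem 4.2(1) assumes $b\neq0$, $\lambda_q=-\operatorname{sign}(b)(1+\gamma_q)$ and $\|z\|\|d_i\|<m_i$ for $i\in J\setminus\{q\}$. This falls under case (1). Their conclusions about optimality and the optimal value therefore hold, but the assertion of uniqueness does not; see Example 5.2.

(3) If instead $k\in\mathcal A_S^c$, bounding the new $k$th term below by $\sigma_k(r_k(\beta)+z^T\beta)$ gives

$$
\tilde S(\beta)\ge S(\bar\beta)+\sigma_kb+\sum_{i\in J}(m_i-|\gamma_i|)|u_i|,
$$

with equality at $\bar\beta$ if $|b|\le|\bar r_k|$. Hence $\bar\beta$ remains the unique solution, with value $S(\bar\beta)+\sigma_kb$, if $|b|\le|\bar r_k|$ and $|\gamma_i|<m_i$ for $i\in J$. By the Cauchy–Schwarz inequality, this contains Theorem 4.1 of SL.

## 5. Examples

**Example 5.1** *Sharpness of Theorem 3.1*

Fix a real number $K\ge1$ and an integer $p\ge2$, and consider the unconstrained problem

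$$
S(\beta)=\sum_{i=1}^p|\beta_i|+|a^T\beta-1|+|\beta_p+pK|,\qquad a=\frac1{pK}\Big(1,\dots,1,\frac1K\Big)^T.
$$

We have $S(\beta)\ge S(0)+\|\beta\|_1+\beta_p-a^T\beta$, and every coefficient of the linear form $\beta_p-a^T\beta$ has absolute value less than $1$. So $\bar\beta=0$ is the unique solution. It is nondegenerate, with $D=I$ and inactive residuals $-1$ and $pK$. The constant $K$ in (2.2) equals the chosen $K$, and $\delta^*=pK$. Both entries of the minimum defining $\eta$ equal $1$. Thus (2.3A) reads $\|\tilde\beta\|_1\le p\epsilon$.

**I. The bound is attained when $\epsilon\le K/(K+1)$.** Increase each of the first $p$ responses by $\epsilon$. By Theorem 3.1 the unique solution is $(\epsilon,\dots,\epsilon)^T$, whose norm is $p\epsilon$.

**II. The bound fails for large $p$ when $K/(K+1)<\epsilon\le1$.** Increase each of the first $p-1$ responses by $\epsilon$, and decrease response $p+1$ by $\epsilon$. Then

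$$
S_+(\beta)=\sum_{i<p}|\beta_i-\epsilon|+|a^T\beta-(1-\epsilon)|+\big(|\beta_p|+|\beta_p+pK|\big)\ge pK.
$$

Equality holds exactly when $\beta_i=\epsilon$ for $i<p$, $a^T\beta=1-\epsilon$ and $-pK\le\beta_p\le0$. The equations give $\beta_p=-T$, where

$$
T=K\big[\,p\big((K+1)\epsilon-K\big)-\epsilon\,\big].
$$

Since $0<(K+1)\epsilon-K\le1$, we have $\epsilon<T<pK$ for all sufficiently large $p$. The unique solution is then $\tilde\beta=(\epsilon,\dots,\epsilon,-T)^T$, and

$$
\|\tilde\beta\|_1=(p-1)\epsilon+T>p\epsilon.
$$

So no threshold depending only on $K$ can improve on $K/(K+1)$.

For a small instance take $p=2$ and $\epsilon=1$. The estimate moves from $(0,0)^T$ to $(1,-K)^T$, a distance of $K+1$, whereas (2.3A) allows only $2$. Hence multiplying the bound by an absolute constant would not restore the range $\epsilon\le1$ either.

**Example 5.2** *Loss of uniqueness*

Let $S(\beta)=|\beta_1-1|+|\beta_2|+|\beta_1/2|$. The unique solution is $\bar\beta=(1,0)^T$, with $D=I$ and $\lambda=(1/2,0)$. Perturb the first row by $z=(-1/2,0)^T$. Then $b=\gamma_1=-1/2$ and $\|z\|\|d_2\|=1/2<m_2=1$, so the hypotheses in Remark 4.1(2) hold. The new objective is $|\beta_1/2-1|+|\beta_2|+|\beta_1/2|$, which is minimized on the whole segment $0\le\beta_1\le2$, $\beta_2=0$.
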